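# Noise-Induced Myopia and a Product Law for Advantage Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advantage amplification enlarges the true action gaps of a slowly evolving environment. An agent with noisy state, however, acts on the gaps that Q-learning converges to, and we study these learned gaps. For any state estimator that does not record actions, we show that Q-learning becomes myopic once the χ²-detectability of a single action is much smaller than 1−γ. This can happen even as the estimator's error tends to zero. In the Choc-Kale user model we find the exact scaling limit. Suppose the state moves at rate η and is read with noise σ, the learner holds actions for k events, and the logger holds them for m events. Then the learned policy is asymptotically optimal if and only if km ≫ σ²/η². When km is a small enough multiple of σ²/η², the policy is completely myopic, whatever switching cost is used. This proves a quantitative form of the conjecture of Mladenov et al. that aggregation helps in two separate ways.

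## 1 Introduction

A recommender system that optimizes long-term value must credit each recommendation with its effect on latent quantities, such as satisfaction, that take thousands of events to change. Mladenov et al. [2019] observed that state-estimation error can overwhelm this effect. They proposed *advantage amplification*, either by holding actions fixed for k events (*aggregation*) or by charging a fictitious *switching cost*.

Their theorems give lower bounds on the true advantages of the modified problem, and the two methods receive similar guarantees. Yet in their experiments aggregation helps far more. They conjectured that it works twice: it enlarges advantages, and it also improves the behavior policy.

We ask a question that those bounds do not address. *How much of the long-term advantage survives in the limit of Q-learning, and how much aggregation restores it?*

The mechanism behind our answer is that each Bellman backup replaces the latent state by a fresh draw from its posterior under the logged data. This erases part of the effect of earlier actions. Longer holds in learning mean fewer backups. Longer holds in logging spread out the data, so that each backup erases less. We show that the two gains multiply.

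We make three contributions, after describing the example (Sec. 2) and the problem (Sec. 3). First, we bound the learned long-term advantage in arbitrary POMDPs, sharply up to a constant (Sec. 4.1). Second, we identify a phase of the Choc-Kale model in which the learned policy is myopic at every reading and for every switching cost (Sec. 4.2). Third, we derive the control problem that Q-learning solves in the limit, and from it the product law and the leading term of the regret (Sec. 4.3). All proofs are in the appendix.

## 2 User Satisfaction on a Slow Time Scale

We write the Choc-Kale (CK) model of Mladenov et al. in terms of normalized exposure $x\in[-1,1]$. The actions are Kale ($a=1$) and Choc ($a=-1$). One event yields expected engagement $s(x)(\zeta-a)$, where $\zeta>1$, and moves the state to $\beta x+(1-\beta)a$. The satisfaction curve $s\in C^2[-1,1]$ is positive and log-concave, with $s'>0$. Their logistic curve is an example.

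Put $\beta=e^{-\eta}$ and $\gamma=e^{-\rho\eta}$. We fix $s$, $\zeta$ and $\rho>0$, take $\eta$ small, and multiply CK returns by $\eta$. If each event lasts time $\eta$, the state follows $\dot x=a_t-x$. Let $S'=s$. Up to $O(\eta)$, every action sequence earns

$$\int_0^\infty e^{-\rho t}s(x_t)(\zeta-a_t)\,dt=S(x_0)+\int_0^\infty e^{-\rho t}\Phi_0(x_t)\,dt,\qquad \Phi_0=s\,(\zeta-x)-\rho S. \tag{1}$$

The identity follows by substituting $a_t=\dot x_t+x_t$ and integrating by parts.

The function $\Phi_0'/s=(s'/s)(\zeta-x)-1-\rho$ has a strictly negative derivative. We assume that it vanishes at some $x^*\in(0,1)$, as it does for the parameters of Mladenov et al. Then $\Phi_0$ is unimodal and $\Phi_0''(x^*)<0$. By (1), it is optimal to reach $x^*$ as fast as possible and stay there. In particular, the myopic policy "always Choc" is strictly suboptimal from every initial state.

## 3 Problem Statement

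**The learned Q-function.** Consider a POMDP with latent state $x$, finitely many actions, and expected rewards $R(x,a)\in[0,1]$. Let $O_{x,a}$ be the law of the next observation, which we call a *reading*. The agent maintains a representation $\mathfrak b$. We call it *action-blind* if its update has the form $\mathfrak b'=U(\mathfrak b,z)$, where $z$ is the new reading. Examples are the latest reading, a moving average, a recurrent network over readings, and the entire history of readings.

Training pairs $(x,\mathfrak b)$ have law $\mu$, with $\mathfrak b$-marginal $\nu$. Actions come from a behavior policy $\pi_0(a\mid\mathfrak b)$. Define

$$\hat R(\mathfrak b,a)=\mathbb E_\mu[R(x,a)\mid\mathfrak b],\qquad \hat P_af(\mathfrak b)=\mathbb E_\mu\Big[\int f(U(\mathfrak b,z))\,O_{x,a}(dz)\,\Big|\,\mathfrak b\Big].$$

For a switching cost $T\ge0$, the *learned Q-function* is the unique bounded solution of

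$$\hat Q(\cdot,a)=\hat R(\cdot,a)+\gamma\hat P_a\hat V_a,\qquad \hat V_a=\max_{a'}\big\{\hat Q(\cdot,a')-T\,\mathbf 1[a'\ne a]\big\}. \tag{2}$$

When $T=0$ we write $\hat V$ for $\hat V_a$. In that case, for finite representations and ergodic data, (2) is the limit of tabular Q-learning [Singh et al., 1994; Kara and Yüksel, 2023]. All our results concern this infinite-data fixed point.

**The CK protocol.** Here $\mathfrak b$ is the latest reading $z=x+\sigma\xi$, with independent standard Gaussian $\xi$ and $0<\sigma\le1$. (Mladenov et al. instead add truncated noise to $s(x)$ and discretize.) To separate the two conjectured effects, we use two hold lengths:

- The training state is drawn from the stationary law, at decision times, of a logger that picks a uniformly random action every $m$ events.
- From that state, a fresh random action is held for $k$ events. The learned policy also holds its actions for $k$ events.

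The original protocol has $m=k$. Taking $m=1$ isolates amplification, and taking $k=1$ isolates the behavior policy. Put

$$h=k\eta,\qquad w=m\eta,\qquad F_ax=e^{-h}x+(1-e^{-h})a.$$

The training state is $X=\sum_{j\ge0}\lambda_ja_j$, where $\lambda_j=(1-e^{-w})e^{-wj}$ and the $a_j$ are independent uniform signs. With $Bf(z)=\mathbb E[f(X)\mid X+\sigma\xi=z]$, equation (2) becomes

$$\hat Q(\cdot,a)=Bf_a,\qquad f_a(x)=R_a(x)+e^{-\rho h}\,\mathbb E\,\hat V_a(F_ax+\sigma\xi). \tag{3}$$

The block reward $R_a(x)=\eta(\zeta-a)\sum_{j<k}\gamma^js(\beta^jx+(1-\beta^j)a)$ satisfies $R_a=hs(\zeta-a)+O(h^2)$ and $|R_a'|+|R_a''|=O(h)$.

## 4 Learned Advantages

### 4.1 The Impact of Low Detectability

Define the *detectability* of an action, and its total over the horizon, by

$$\mathfrak D=\sup_{x,a,a'}\chi^2(O_{x,a}\,\|\,O_{x,a'}),\qquad \mathfrak N=\frac{\mathfrak D}{1-\gamma}.$$

Let $\bar P=\sum_a\pi_0(a\mid\cdot)\hat P_a$. We assume in this subsection that $\gamma\nu\bar P\le\nu$. This holds for both the stationary law and the discounted occupancy of any behavior policy.

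**Theorem 1.** *Let the representation be action-blind and let $\mathfrak N\le1/4$.*

*(a) If $T=0$, the learned action gaps are close to the immediate reward gaps:*
$$\mathbb E_\nu\max_{a,a'}\Big|\big(\hat Q(\mathfrak b,a)-\hat Q(\mathfrak b,a')\big)-\big(\hat R(\mathfrak b,a)-\hat R(\mathfrak b,a')\big)\Big|^2\le16\,\mathfrak N.$$

*(b) If the actions are $\pm1$ and $R(x,-1)\ge R(x,1)+\Delta$ for all $x$, with $\Delta>0$, then for every $T\ge0$,*
$$\nu\{\hat Q(\cdot,1)\ge\hat Q(\cdot,-1)\}\le16\,\mathfrak N/\Delta^2.$$

The proof bounds the one-step variance of $\hat V$ under the behavior policy by $O(1/(1-\gamma))$. An action can shift the mean of $\hat V$ by only $\sqrt{\mathfrak D}$ standard deviations. No mixing or smoothness assumption is needed.

**Accurate state estimates do not suffice.** Take event-level CK with fixed $\sigma$ and rewards rescaled to $[0,1]$. Then $\mathfrak D=e^{4(1-\beta)^2/\sigma^2}-1$, so $\mathfrak N=O(\eta)$. Consider the moving average $\mathfrak b'=(1-\eta^{2/3})\mathfrak b+\eta^{2/3}z$. Under any policy, its error after a transient is a lag of at most $2\eta^{1/3}$ plus a Gaussian of standard deviation at most $\sigma\eta^{1/3}$. Thresholding it at $x^*$ is therefore asymptotically optimal. Nevertheless, Q-learning on it prefers Kale on only an $O(\eta)$ fraction of the data, for every behavior policy $\pi_0$.

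**Sharpness.** Take states and actions in $\{0,1\}$ and $R=x$. Action $a$ sets the state to $a$ with probability $\eta$, and otherwise the state stays. Let $\mathfrak b$ be the latest reading, flipped with probability $(1-\sqrt y)/2$, and log uniformly. Then $\mathfrak D=4\eta^2y/(1-y)$, and solving (2) gives the learned gap

$$\frac{\gamma\eta y}{1-\gamma(1-\eta)y}.$$

For $y=\gamma$ and $\eta\le1-\gamma$ this is at least $\gamma^{3/2}\sqrt{\mathfrak N}/6$, while the immediate gap is zero. So (a) is sharp up to a constant.

### 4.2 The Myopic Phase: Switching Costs Do Not Help

Theorem 1 holds on average over the data. In the CK protocol we obtain a statement at every reading.

**Theorem 2.** *There is $\epsilon_0=\epsilon_0(s,\zeta,\rho)>0$ with the following property. If $h$, $w$ and $w\log(1/\sigma)$ are at most $\epsilon_0$, and*
$$km\le\epsilon_0\,\sigma^2/\eta^2,$$
*then $\hat Q(z,\mathrm{Kale})<\hat Q(z,\mathrm{Choc})$ for all $z\in\mathbb R$ and all $T\ge0$. For $m=k$, the same holds if the Q-table is also indexed by the previous action.*

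Such an agent chooses Choc and never switches. The condition on $w\log(1/\sigma)$ excludes only exponentially small noise.

The proof shows that each backup shrinks the slope of the value function by a fraction of order at least $\sigma^2/(w+\sigma^2)$. A switching cost subtracts constants inside a maximum, so it cannot restore that slope.

### 4.3 Action Aggregation: The Product Law

Let $\theta:(-1,1)\to\mathbb R$ be the inverse of

$$u\mapsto\frac{\log\cosh u}{u}=\int_0^1\tanh(uy)\,dy.$$

It is odd and smooth, with $\theta'>0$, and both $|\theta|$ and $\theta'$ tend to infinity at $\pm1$. For $c\ge0$ define

$$V_c(x_0)=\sup_{a_t\in[-1,1]}\int_0^\infty e^{-\rho t}s(x_t)(\zeta-a_t)\,dt,\qquad \dot x=a_t-x-c\,\theta(x). \tag{4}$$

The true problem is $c=0$. The extra drift points toward the center of the logged data.

By the *slow limit* we mean any sequence of CK protocols with $T=0$ along which $h$, $w$ and $w\log(1/\sigma)$ tend to zero.

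**Theorem 3.** *In the slow limit, suppose that*
$$\frac{\sigma^2}{km\,\eta^2}\to c\in[0,\infty).$$
*Then $\hat V\to V_c$ locally uniformly on $(-1,1)$. If $z\to z_0\in(-1,1)$, every limit point of*
$$\frac{\hat Q(z,\mathrm{Kale})-\hat Q(z,\mathrm{Choc})}{2h}$$
*lies in $[\partial_-V_c(z_0)-s(z_0),\ \partial_+V_c(z_0)-s(z_0)]$, where $\partial_\pm$ are the one-sided derivatives.*

The advantages have size $O(h)$, so convergence of values alone does not determine the policy. The main step is the estimate $\hat V''\ge-C/(1-|z|)$, which turns convergence of values into convergence of slopes.

Now deploy the greedy policy, with noisy readings, in the true environment. Its *regret* from $x_0$ is measured against the fully observed, event-level optimum.

**Theorem 4.** *In the slow limit:*

*(a) The regret tends to zero from every $x_0\in(-1,1)$ if and only if $km\,\eta^2/\sigma^2\to\infty$.*

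*(b) If $\sigma^2/(km\eta^2)\to c\in(0,\infty)$, there is $x_->-1$ such that, from every $x_0\in(-1,x_-)$, the return converges to that of always Choc.*

*(c) Fix $x_0\in(-1,1)$, and let $t^*$ be the time the optimal path takes to reach $x^*$. For small $c>0$, the limiting path settles at a point $x_c$. As $c\downarrow0$,*
$$x_c=x^*-\frac{(s\theta)'(x^*)}{|\Phi_0''(x^*)|}\,c+o(c),\qquad \lim\text{regret}=\frac{e^{-\rho t^*}}{2\rho}\,\frac{\big((s\theta)'(x^*)\big)^2}{|\Phi_0''(x^*)|}\,c^2+o(c^2).$$

Thus both conjectured effects are real, and they are equally strong: the limit depends on $k$ and $m$ only through $km$. Either effect alone can give optimality in the slow limit only if $\sigma=o(\sqrt\eta)$. Together they need $k=m\gg\sigma/\eta$.

Part (b) describes a failure present for every $c>0$. The learner believes that very dissatisfied users will recover on their own, so it stops investing in them.

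### 4.4 A Worked Illustration

The parameters of Mladenov et al. with $\gamma=0.99$ correspond to $s(x)=1/(1+e^{-2.5x})$, $\zeta=5/3$ and $\rho\approx0.095$. Evaluating the formulas gives $x^*\approx0.30$ and, to first order, $x_c\approx0.30-1.1c$.

Now take $\eta=10^{-4}$ and $\sigma=0.01$. Reaching $c=0.1$ requires $km=10^5$, for example $k=m\approx320$. Either effect alone would call for a hold ten times longer than the state's time constant. These figures are only indicative, since Theorems 3 and 4 are asymptotic.

## 5 Related Work

The closest work is Mladenov et al. [2019], from which we take the model, both amplification methods, and the conjecture. Metelli et al. [2020] bound the loss caused by repeating actions, and Dabney et al. [2021] use repetition for exploration. Baird [1994] and Tallec et al. [2019] study the shrinking of action gaps with the time step under full observation. There, rescaling recovers the ranking of actions. Here the ranking at the fixed point is itself wrong.

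Singh et al. [1994] identified the fixed point (2) and showed by example that it can give poor policies. Kara and Yüksel [2023] and Dong et al. [2022] give upper bounds on the loss of Q-learning in terms of filter stability or representation error. Eberhard et al. [2026] prove convergence to the optimal reactive policy for a variant that commits to actions, under deterministic observations and a structural condition. Gözel [2026] computes the bias caused by a bootstrapped critic in a solvable partially observed problem, and relates it to the bootstrap horizon. To our knowledge, these works contain neither a general condition forcing myopia nor a necessary and sufficient amount of aggregation.

That shrinking noisy signals toward a prior resembles discounting is an idea of Gabaix and Laibson [2017], and is related to classical attenuation in regression. The link between denoising and the score of the data distribution is Tweedie's formula [Efron, 2011; Alain and Bengio, 2014]. Our proofs also adapt total-variance arguments [Azar et al., 2013], saddlepoint tilting [Daniels, 1954], sign-change arguments for exponential families [Karlin, 1968], and most rapid approach paths [Spence and Starrett, 1975].

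## 6 Concluding Remarks

Under slow dynamics, state noise biases Q-learning toward myopia even with unlimited data. In the CK model, aggregation removes this bias through two multiplying effects, while switching costs cannot leave the myopic phase.

Theorem 1 does not cover filters that use past actions, and it says nothing when a reading reveals the action. Directions for further work include: (i) finding how many past actions a representation must remember; (ii) extending the product law to several latent dimensions; and (iii) finite-sample analysis, where switching costs may still be useful.

## A Technical Results

### A.1 Analysis of Action-Blind Representations

Let $H=1/(1-\gamma)$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$.

**Lemma 1.** *Let $\mathfrak N\le1/4$. Suppose that $0\le V\le H$ and $V\ge\gamma\hat P_{a_0}V$ for some action $a_0$. Then*
$$\big\|\max_a\gamma|(\hat P_a-\bar P)V|\big\|\le2\sqrt{\mathfrak N}.$$

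*Proof.* Put $f=H-V$, $v=\bar Pf^2-(\bar Pf)^2$ and $D=\gamma\sqrt{\mathfrak Dv}$. Fix $\mathfrak b$ and let $g(z)=f(U(\mathfrak b,z))$. By Cauchy–Schwarz,
$$|O_{x,a}g-O_{x,a'}g|\le\big(\mathfrak D\operatorname{Var}_{O_{x,a'}}g\big)^{1/2}.$$
Average over $x\sim\mu(\cdot\mid\mathfrak b)$ and $a'\sim\pi_0(\cdot\mid\mathfrak b)$. Jensen's inequality and the law of total variance give $\gamma|(\hat P_a-\bar P)f|\le D$ for every $a$. It remains to bound $\|D\|$.

The hypothesis gives $f\le1+\gamma\hat P_{a_0}f\le1+\gamma\bar Pf+D$. Both $f$ and $\gamma\bar Pf$ lie in $[0,H]$. Using $\gamma\nu\bar P\le\nu$ and $\gamma^2\le\gamma$,
$$\gamma\int v\,d\nu\le\int\big(f^2-(\gamma\bar Pf)^2\big)d\nu\le2H(1+\|D\|).$$
Hence $\|D\|^2\le2\mathfrak N(1+\|D\|)$. Since $\mathfrak N\le1/4$, this forces $\|D\|\le1$, and then $\|D\|^2\le4\mathfrak N$. ∎

**Proof of Theorem 1.** We have $0\le\hat V_a\le H$ and $\hat V_a\ge\hat Q(\cdot,a)\ge\gamma\hat P_a\hat V_a$. So Lemma 1 applies to each $\hat V_a$, and (a) follows from (2) and the triangle inequality.

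For (b), let $u=\hat Q(\cdot,1)-\hat Q(\cdot,-1)$. For every $T\ge0$,
$$\hat V_1-\hat V_{-1}\le\max_a\hat Q(\cdot,a)-\hat Q(\cdot,-1)=u_+. \tag{5}$$
Therefore $u\le-\Delta+\gamma\bar Pu_++D'$ for some $D'\ge0$ with $\|D'\|\le4\sqrt{\mathfrak N}$. Integrating over $E=\{u\ge0\}$ gives
$$\int u_+d\nu+\Delta\nu(E)\le\gamma\int\bar Pu_+d\nu+4\sqrt{\mathfrak N\nu(E)}\le\int u_+d\nu+4\sqrt{\mathfrak N\nu(E)}.$$
Cancel the integrals and square. ∎

### A.2 Analysis of the CK Posterior

From now on, $C$ and implied constants depend at most on $s,\zeta,\rho$, unless a compact set has been fixed. We take $h$, $w$ and $w\log(1/\sigma)$ to be sufficiently small.

Let $\ell$ be the log-density of $Z=X+\sigma\xi$. The cumulant generating function of $Z$ is
$$K(\vartheta)=\sum_j\log\cosh(\vartheta\lambda_j)+\sigma^2\vartheta^2/2.$$
For $z\in\mathbb R$, define $\vartheta=\vartheta(z)$ by $K'(\vartheta)=z$, and put $\Sigma^2=K''(\vartheta)$. Since $\sum_j\lambda_j^2\le\lambda_0\le w$, we have $\sigma^2\le\Sigma^2\le w+\sigma^2$.

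**Lemma 2.** *Uniformly in $z\in\mathbb R$:*

*(i) $\Sigma\asymp\sigma+\sqrt w\,(1-|z|)_+$.*

*(ii) Each of $\Sigma|\ell'+\vartheta|$, $|\Sigma^2\ell''+1|$, $\Sigma^3|\ell'''|$ and $\Sigma^4|\ell''''|$ is $O(\sqrt w)$.*

*Proof.* By symmetry, take $\vartheta\ge0$. Put $d=\min(\lambda_0,1/\vartheta)$. Every interval $[u/2,u]$ contains $O(1/w)$ of the $\lambda_j$, and it contains $\Theta(1/w)$ of them if $u\le\lambda_0$. Summing over dyadic intervals on both sides of $d$ gives
$$\sum_j\lambda_j^n\operatorname{sech}^2(\vartheta\lambda_j)\asymp d^n/w,\qquad n=1,2,3. \tag{6}$$
In particular, $\Sigma_0^2:=\Sigma^2-\sigma^2\asymp d^2/w$.

(i) We have $1-z=\sum_j\lambda_j(1-\tanh\vartheta\lambda_j)-\sigma^2\vartheta$. Also $1-\tanh u\asymp\operatorname{sech}^2u$ for $u\ge0$, and $\vartheta\le1/d$. So (6) gives
$$\Sigma_0/C-C\sigma^2/\Sigma_0\le\sqrt w\,(1-z)\le C\Sigma_0.$$
The right inequality gives the lower bound on $\Sigma$. The left one shows that either $\Sigma_0=O(\sigma)$ or $\Sigma_0=O(\sqrt w(1-z))$, which gives the upper bound.

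(ii) Tilt the law of $Z$ by $e^{\vartheta Z}$. The signs and the Gaussian remain independent, $a_j$ has mean $\tanh\vartheta\lambda_j$, and $Z$ has mean $z$ and variance $\Sigma^2$. Let $\phi$ be the characteristic function of the centered, tilted $X$. Let $M_3$ be the sum of the third absolute central moments of its summands. By (6), $M_3\le Cd^3/w\le C\sqrt w\,\Sigma_0^3$.

We use the following inequality for independent sums [Petrov, 1975, Ch. V, Lemma 1], which extends to our series by taking limits:
$$|\phi(\omega)-e^{-\Sigma_0^2\omega^2/2}|\le16M_3|\omega|^3e^{-\Sigma_0^2\omega^2/3}\quad\text{for }|\omega|<\Sigma_0^2/(4M_3).$$
This covers $|\omega|\le\epsilon_1/d$ for an absolute $\epsilon_1\in(0,1]$.

For $|\omega|>\epsilon_1/d$, there are $\Theta(1/w)$ indices with $|\omega|\lambda_j\in[\epsilon_1/2,\epsilon_1]$, and each has $\vartheta\lambda_j\le1$. The corresponding factors $1-\operatorname{sech}^2(\vartheta\lambda_j)\sin^2(\omega\lambda_j)$ of $|\phi|^2$ are bounded away from 1. Thus both $|\phi(\omega)|$ and $e^{-\Sigma_0^2\omega^2/2}$ are at most $e^{-\epsilon_2/w}$, for an absolute $\epsilon_2>0$.

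Let $p$ be the tilted density of $(Z-z)/\Sigma$, and $p_0$ the standard Gaussian density. For $0\le n\le4$, Fourier inversion gives
$$|p^{(n)}(0)-p_0^{(n)}(0)|\le\Sigma^{n+1}\!\int|\omega|^n|\phi-e^{-\Sigma_0^2\omega^2/2}|e^{-\sigma^2\omega^2/2}d\omega\le C\sqrt w+C(\Sigma/\sigma)^{n+1}e^{-\epsilon_2/w}.$$
The last term is $O(\sqrt w)$ once $w\log(1/\sigma)\le\epsilon_2/10$. Finally, $\ell(z+\Sigma u)=\log p(u)-\vartheta\Sigma u+\text{const}$. Differentiating at $u=0$ proves (ii). ∎

The posterior of $X$ given $Z=z$ is an exponential family with natural parameter $z/\sigma^2$. Its log-partition function is $\ell(z)+z^2/(2\sigma^2)$ plus a constant. Put $\varphi=\sigma^2/\Sigma^2\in(0,1]$. By Lemma 2, the posterior cumulants satisfy

$$\begin{aligned}\kappa_1&=z+\sigma^2\ell',&\kappa_2&=\sigma^2+\sigma^4\ell''=\sigma^2\big(1-\varphi+O(\sqrt w\varphi)\big),\\ \kappa_3&=\sigma^6\ell'''=O(\sqrt w\,\sigma^3\varphi^{3/2}),&\kappa_4&=\sigma^8\ell''''=O(\sqrt w\,\sigma^4\varphi^2).\end{aligned} \tag{7}$$

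In particular, $\kappa_2\le(1-\varphi_0)\sigma^2$ with $\varphi_0=\sigma^2/(2w+2\sigma^2)$. For Lipschitz $f$ it follows that

$$|(Bf)'|=\frac{|\operatorname{Cov}(f(X),X\mid z)|}{\sigma^2}\le\frac{\kappa_2}{\sigma^2}\operatorname{Lip}(f)\le(1-\varphi_0)\operatorname{Lip}(f). \tag{8}$$

### A.3 Analysis of the Myopic Phase

**Lemma 3.** *For every $T\ge0$, the value iterates of (3) started from zero, and their limits $\hat V_a$, are $L$-Lipschitz with $L\le C\min\{1,\ h+hw/\sigma^2\}$.*

*Proof.* Taking maxima and subtracting constants preserve Lipschitz bounds. By (8), one backup turns a bound $L$ into at most $Ch+(1-\varphi_0)e^{-h}L$. The fixed point of this map is $O(h/(h+\varphi_0))$. ∎

**Proof of Theorem 2.** Let $u^*=\sup_z[\hat Q(z,1)-\hat Q(z,-1)]$. By (3), (5) and $0\le F_1x-F_{-1}x\le2h$,
$$u^*\le-2h\min s+Ch^2+2hL+e^{-\rho h}(u^*)_+. \tag{9}$$
For small $\epsilon_0$, Lemma 3 makes the sum of the first three terms negative. Hence $u^*<0$.

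Now let $m=k$ and index the table by the previous action $o$. The operator $B$ is replaced by the posterior operator $B_o$ for the prior $F_oX$. After rescaling, this is the prior $X$ with noise $e^h\sigma\ge\sigma$. The proof of Lemma 2 applies to this noise level too, so (8) and Lemma 3 still hold.

The two priors are translates by $\iota=2(1-e^{-h})\le2h$. Therefore $B_1f(z)=B_{-1}[f(\cdot+\iota)](z-\iota)$, and $|B_1f-B_{-1}f|\le4h\operatorname{Lip}(f)$. Take $u^*$ to be the supremum over $(z,o)$. Then (5), and hence (9), gains only the term $4h(L+Ch)$. The same conclusion follows. ∎

### A.4 Analysis of the Scaling Limit

**Lemma 4.** *For each $z$ there is a positive linear functional $\Lambda_z$ on $C[-1,1]$ such that, for $f\in C^2[-1,1]$,*
$$|(Bf)''(z)-\Lambda_z(f'')|\le C\operatorname{Lip}(f)\,\varphi\sqrt w/\Sigma.$$
*It satisfies $\Lambda_z(1)\le1-\varphi/2$. If $\varphi\le1/2$ and $0<|y|\le1/\sigma$, then also*
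$$\Lambda_z(e^{yx})\le(1-\varphi)\,e^{y\kappa_1+\sigma^2y^2/2}.$$

*Proof.* Let $q(x)=(x-\kappa_1)^2-\kappa_2-(\kappa_3/\kappa_2)(x-\kappa_1)$. Under the posterior, $q$ is orthogonal to affine functions. So $\Lambda_z(f'')=\sigma^{-4}\mathbb E[f(X)q(X)\mid z]$ is well defined.

The polynomial $q$ has two real roots. If $f$ is convex, extend it linearly beyond $[-1,1]$ and subtract its chord through these roots. The result has the sign of $q$, so $\Lambda_z$ is positive. Differentiating the exponential family twice gives
$$(Bf)''=\Lambda_z(f'')+\frac{\kappa_3}{\sigma^2\kappa_2}(Bf)'.$$
By (8), the last term is at most $\operatorname{Lip}(f)|\kappa_3|/\sigma^4$ in absolute value. The first claim now follows from (7). Also by (7),
$$\Lambda_z(1)=\frac{2\kappa_2^2+\kappa_4-\kappa_3^2/\kappa_2}{2\sigma^4}\le\frac{\kappa_2}{\sigma^2}+\frac{\kappa_4}{2\sigma^4}\le1-\frac\varphi2.$$

For the last claim, let $\Gamma(y)=\log\mathbb E[e^{yX}\mid z]$ and $D=\Gamma'(y)-\kappa_1$. Then
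$$\sigma^4y^2\Lambda_z(e^{yx})=e^{\Gamma(y)}\big[D^2+\Gamma''(y)-\kappa_2-(\kappa_3/\kappa_2)D\big].$$
We have $\Gamma^{(n)}(y)=\kappa_n(z+\sigma^2y)$. By Lemma 2(i), $\varphi$ changes by a bounded factor over distances at most $\sigma$. So Taylor's theorem and (7) give
$$D=\kappa_2y+O(\sqrt w\,\sigma^3\varphi^{3/2}y^2),\qquad\Gamma''(y)-\kappa_2=\kappa_3y+O(\sqrt w\,\sigma^4\varphi^2y^2).$$
The terms $\kappa_3y$ cancel in the bracket, and $\kappa_2\ge\sigma^2/3$. The bracket therefore equals $\sigma^4y^2[(1-\varphi)^2+O(\sqrt w\varphi)]$, which is at most $\sigma^4y^2(1-\varphi)$. Finally, $\Gamma''\le\sigma^2$ gives $\Gamma(y)\le y\kappa_1+\sigma^2y^2/2$. ∎

**Lemma 5.** *If $T=0$ and $\sigma^2\le w$, then $\hat V''\ge-C/(1-|z|)$ on $(-1,1)$, in the sense of distributions.*

*Proof.* For continuous $\psi$, the bound $V''\ge-\psi$ says that $V$ plus a fixed function is convex. It is preserved by maxima and pointwise limits. If $\psi\ge0$, it holds for the initial iterate $V=0$. So it suffices to show that one backup preserves it.

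Suppose an iterate satisfies $V''\ge-\psi$ on $\mathbb R$, and form $f_a$ from it as in (3). Lemmas 3 and 4 give
$$-(Bf_a)''(z)\le e^{-2h}\Lambda_z\big(\mathbb E\psi(F_ax+\sigma\xi)\big)+C\big(h+\varphi\sqrt w/\Sigma\big). \tag{10}$$
Put $\alpha=\sqrt w/\sigma\ge1$.

*Step 1: a constant bound.* For $\psi\equiv M_0\alpha$, the right side of (10) is at most
$$e^{-2h}(1-\varphi/2)M_0\alpha+C\alpha(h+\varphi).$$
This is at most $M_0\alpha$ for a large constant $M_0$. So all iterates, and all the functions $Bf_a$, have second derivative at least $-M_0\alpha$.

*Step 2: the interior bound.* Take
$$\psi(z)=M\int_{-\alpha}^\alpha e^{yz-|y|}dy,\qquad\delta=1-|z|.$$
By Lemma 2(i), there is $C_1\ge1$ such that $\alpha\delta\ge C_1$ implies $\varphi\le1/2$. If $\alpha\delta<C_1$, then $\psi(z)\ge M\alpha e^{-C_1}$, and Step 1 suffices for large $M$.

Suppose that $\alpha\delta\ge C_1$. Then $\psi(z)\ge M/(2\delta)$ and $\Sigma\asymp\sqrt w\,\delta$, so $\sigma^2/\delta^2\le Cw\varphi$. The posterior mean $\kappa_1$ is odd and 1-Lipschitz, so $1-|F_a\kappa_1|\ge e^{-h}\delta$. Since $\psi$ is even and increasing in $|z|$,
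$$\psi(F_a\kappa_1)\le M\int_0^\alpha\big(e^{-ye^{-h}\delta}+e^{-y(2-\delta)}\big)dy\le e^h\psi(z).$$
For $|y|\le\alpha$ we have $e^{\sigma^2y^2}\le1+2\sigma^2y^2$. Lemma 4 now yields
$$\begin{aligned}\Lambda_z\big(\mathbb E\psi(F_ax+\sigma\xi)\big)&\le(1-\varphi)M\int_{-\alpha}^\alpha e^{yF_a\kappa_1-|y|+\sigma^2y^2}dy\\&\le(1-\varphi)\big(e^h\psi(z)+CM\sigma^2/\delta^3\big)\\&\le e^h(1-\varphi/2)\psi(z).\end{aligned}$$
So the right side of (10) is at most $e^{-h}(1-\varphi/2)\psi(z)+C(h+\varphi)/\delta$. This is at most $\psi(z)$ for a large constant $M$, which closes the induction. Finally, $\psi(z)\le2M/\delta$ on $(-1,1)$. ∎

**Proof of Theorem 3.** Put $G(x)=x+c\theta(x)$. Note that $\sigma^2=O(hw)=o(h)$.

*One-step moments.* For fixed $u$, a Riemann sum gives
$$K'(u/w)=\sum_j\lambda_j\tanh(u\lambda_j/w)+\sigma^2u/w\to\int_0^1\tanh(uy)\,dy.$$
These functions are increasing, so their inverses converge: $w\vartheta(z)\to\theta(z)$ locally uniformly on $(-1,1)$. Lemma 2 and (7) then give $\kappa_1=z-ch\theta(z)+o(h)$.

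Equation (3) is the Bellman equation of an MDP on $\mathbb R$. From $z$, this MDP draws $X$ from the posterior and moves to $z'=F_aX+\sigma\xi$. Uniformly on compact subsets of $(-1,1)$,
$$\mathbb E[z'-z]=h(a-G(z))+o(h),\qquad\mathbb E(z'-z)^2=o(h),\qquad BR_a(z)=hs(z)(\zeta-a)+o(h).$$
Rewards are $O(h)$ everywhere.

*Values.* Fix a time $t_0$. Solutions of (4) satisfy $1-|x_t|\ge e^{-t}(1-|x_0|)$. Up to time $t_0$ they therefore stay in a compact interval $J\subset(-1,1)$, whatever the control.

Take any policy of the MDP, started at $x_0$, and stop its chain when it leaves a slightly larger compact interval. Drive (4) with the same actions, each held for time $h$. The martingale part of the stopped chain has total variance $o(1)$. Doob's and Grönwall's inequalities show that the two paths differ by $o(1)$ in probability on $[0,t_0]$, uniformly over policies. In particular, stopping has vanishing probability. Rewards after $t_0$ contribute $O(e^{-\rho t_0})$. Hence $\limsup\hat V(x_0)\le V_c(x_0)$.

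Conversely, given a control with values in $[-1,1]$, choose signs on the $h$-grid whose running integral stays within $2h$ of that of the control. The dynamics and reward are affine in $a$, so paths and returns converge. This gives $\liminf\hat V(x_0)\ge V_c(x_0)$. Lemma 3 makes the convergence locally uniform.

*Advantages.* By Lemma 5, adding a fixed quadratic makes all the $\hat V$, and hence $V_c$, convex near $z_0$. If finite convex functions converge pointwise on an open interval, then limits of their subgradients at points tending to $z_0$ are subgradients of the limit at $z_0$ [Rockafellar, 1970, Thm. 24.5]. So for each $\epsilon>0$ there is a neighborhood of $z_0$ on which $\hat V'$ eventually lies within $\epsilon$ of $[\partial_-V_c(z_0),\partial_+V_c(z_0)]$. By (3),
$$\hat Q(z,1)-\hat Q(z,-1)=-2hs(z)+o(h)+e^{-\rho h}\,\mathbb E\int_{F_{-1}X+\sigma\xi}^{F_1X+\sigma\xi}\hat V'(u)\,du,$$
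where $X$ has the posterior law and $\xi$ is independent of it. The interval of integration has length $2(1-e^{-h})$ and converges to $z_0$ in probability. Since $\hat V'$ is uniformly bounded, the claim follows. ∎

### A.5 Analysis of the Deployed Policy

As in (1), the function $Y_c=V_c-S$ satisfies
$$Y_c(x_0)=\sup\int_0^\infty e^{-\rho t}\Phi_c(x_t)\,dt,\qquad\Phi_c=\Phi_0-c\,s\theta,$$
where the supremum is over paths of (4). By Theorem 3, the sign of $Y_c'$ determines the limiting action.

**Lemma 6.** *Fix $r\in(x^*,1)$. For all sufficiently small $c\ge0$, there is $x_c$, with the expansion in Theorem 4(c), such that $Y_c'>0$ on $(-r,x_c)$ and $Y_c'<0$ on $(x_c,r)$.*

*Proof.* Fix $r'\in(r,1)$. For $c>0$ we have $\Phi_c'<0$ on $[x^*,1)$, because $(s\theta)'>0$ there. On $[-r',r']$, the function $\Phi_c'$ converges in $C^1$ to $\Phi_0'$, whose only zero is the simple zero $x^*$. So for small $c$, the function $\Phi_c$ increases on $[-r',x_c]$ and decreases on $[x_c,1)$. The implicit function theorem gives the expansion of $x_c$. Also, $|G|<1$ on $[-r',r']$ for small $c$.

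Paths starting in $[-r,r]$ remain in $\{G\ge-1\}$. At negative points of this set, $c|\theta(x)|\le1+x$. Moreover,
$$\sup_{-1<x<0}\min\{c|\theta(x)|,\,1+x\}\to0\quad\text{as }c\to0.$$
Thus, for small $c$, every reachable $x\le-r'$ has $\Phi_c(x)\le\Phi_0(-r')+o(1)<\Phi_c(-r)$.

It follows that moving to $x_c$ at full speed and staying there maximizes $\Phi_c(x_t)$ at every time. For $x\ne x_c$, differentiate along this path, with $a=\operatorname{sign}(x_c-x)$:
$$(a-G(x))\,Y_c'(x)=\rho Y_c(x)-\Phi_c(x)>0.$$
The factor $a-G(x)$ has the sign of $a$, which proves the claim. ∎

**Lemma 7.** *For every $c>0$, the derivatives $\partial_\pm V_c(x)$ tend to zero as $x\downarrow-1$.*

*Proof.* For a fixed control, $\partial x_t/\partial x_0=e^{-I_t}$ with $I_t=\int_0^tG'(x_u)\,du$. So the derivative of its return is at most $C\int_0^\infty e^{-\rho t-I_t}dt$ in absolute value.

Along any path, $|\frac d{dt}\log(1+|G(x_t)|)|\le G'(x_t)$. Fix $y\in(-1,0)$ and $x_0<y$. By time $t$, the path has either stayed below $y$ or reached it. Therefore
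$$I_t\ge\min\Big\{t\inf_{x\le y}G'(x),\ \log\frac{1+|G(x_0)|}{1+|G(y)|}\Big\}.$$
Let $x_0\downarrow-1$ and then $y\downarrow-1$. For each $t>0$, this shows that $I_t\to\infty$ uniformly over controls. By dominated convergence, the derivatives of the returns tend to zero uniformly over controls. The same then holds for the local Lipschitz constant of their supremum $V_c$. ∎

**Proof of Theorem 4.** Suppose first that $\sigma^2/(hw)\to c<\infty$. Fix $t_0,\epsilon>0$. The probability that some reading error exceeds $\epsilon$ before time $t_0$ is $O(\sigma^2/h)=o(1)$, by Chebyshev's inequality and a union bound. By Theorem 3 and compactness, the greedy policy eventually takes the action $\operatorname{sign}Y_c'$ throughout any compact interval on which both one-sided derivatives have that strict sign. The benchmark return tends to $V_0(x_0)$ by (1).

(b) By Lemma 7 and $\min s>0$, both one-sided derivatives of $Y_c$ are negative on some interval $(-1,x_-)$. From $x_0$ in this interval, the deployed path follows Choc until it is within $O(\epsilon)$ of $-1$. With probability tending to one, it stays that close to $-1$ for the rest of $[0,t_0]$. Let $\epsilon\to0$ and $t_0\to\infty$, and apply (1).

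(c) Choose $r>\max(|x_0|,x^*)$ in Lemma 6. In the same way, the deployed path converges to the path $x_t^c$ that moves to $x_c$ at full speed under the true dynamics and then stays there. By (1), the limiting regret is
$$\int_0^\infty e^{-\rho t}\big[\Phi_0(x_t^0)-\Phi_0(x_t^c)\big]dt.$$
The two paths agree until time $t^*-O(c)$, and both are at rest after time $t^*+O(c)$. In between, the integrand is $O(c^2)$. Afterwards, the bracket equals $\frac12|\Phi_0''(x^*)|(x_c-x^*)^2+o(c^2)$. This gives the stated formula.

(a) If $c=0$, the argument for (c) applies with $x_c=x^*$, and the regret tends to zero from every $x_0$. Otherwise, along a subsequence, $\sigma^2/(hw)$ tends to a limit in $(0,\infty]$. If the limit is finite, (b) gives initial states from which the return tends to that of always Choc. If it is infinite, Theorem 2 shows that the policy is eventually always Choc. In both cases, the regret along the subsequence has a positive limit from some initial state, by Sec. 2. ∎
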